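\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,graphicx}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\gap}{\mathcal{G}}
\newcommand{\Gs}{G_{\sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dmix}{d_{\mathrm{mix}}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
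\newcommand{\Ot}{\widetilde{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\LMO}{LMO}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf One-Sample Conditional Gradient Methods Lose\\
Variance Reduction under Markovian Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the conditional gradient method with recursive (STORM) momentum when
its one sample per iteration is the next state of a Markov chain. With
independent samples it reaches Frank--Wolfe gap $\eps$ in $O(\eps^{-3})$
steps. We show that arbitrarily weak dependence destroys this guarantee. Under
the usual decreasing schedules, the iterates almost surely stay away from the
minimizer of a strongly convex quadratic in the plane, although the chain has
two states and mixing time one. The adaptive short-step method
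\textsf{ALFCG-MVR2} keeps a constant gap on a linear objective for any
prescribed number of steps. We then determine what tuning can recover. Suppose
that the chain is within $\theta^j$ of stationarity after $j$ steps and that
each vertex is used $k\ge0$ steps after it is computed. Over non-increasing
step sizes and a broad class of momentum weights, the best worst-case
complexity is
$\Theta\big(\theta^{k+1}(1-\theta)^{-1}\eps^{-4}\big)$ whenever
$\theta^{k+1}\ge\eps$. The lower bound holds for the best iterate and for
schedules chosen in hindsight. Thus the standard method, $k=0$, has exponent
four for every $\theta>0$, and a delay logarithmic in $1/\eps$ is necessary
and sufficient to restore exponent three. The delayed method uses
$O(\tmix\eps^{-3})$ samples, without multilevel estimation or clipping. When
the linear minimization oracle is Lipschitz, no delay is needed.
\end{abstract}

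\section{Introduction}\label{sec:intro}

Our object is the stochastic composite problem
\begin{equation}\label{eq:problem}
  \min_{x\in\X}\;F(x)\coloneqq f(x)+h(x),
  \qquad f(x)=\E_{z\sim\pi}[f(x;z)],
\end{equation}
with a compact convex feasible set, a convex term $h$, and smooth losses that
need not be convex. The data $z_0,z_1,\dots$ form one trajectory of a Markov
chain with stationary law $\pi$. The simplest projection-free method with
variance reduction is
\begin{equation}\label{eq:method}
\begin{aligned}
  g_t&=(1-\alpha_t)\big(g_{t-1}-\nabla f(x_{t-1};z_t)\big)+\nabla f(x_t;z_t),\\
  x_{t+1}&=x_t+\eta_t(v_t-x_t),\qquad v_t\in\LMO(g_t),
\end{aligned}
\end{equation}
where $\LMO$ is the linear minimization oracle. We call $v_t$ the vertex. For
independent data, \eqref{eq:method} has complexity $O(\eps^{-3})$ in the
Frank--Wolfe gap, up to logarithms for its adaptive version
\cite{zhang,yuan}.

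Peng \cite{peng} extends the adaptive version, \textsf{ALFCG-MVR2}, to
Markovian data. His method \textsf{MC-ALFCG} replaces each sample by a
multilevel Monte Carlo burst and clips the estimate. These changes are
motivated by obstacles in the proof. His experiments include the unmodified
method as an ablation, and it ends with a smaller gap than \textsf{MC-ALFCG}
for every kernel in both studies. Moreover, $x_t$ and $g_t$ both move slowly,
and slow recursions usually average Markovian noise. It is therefore natural
to ask whether \eqref{eq:method} needs any repair. We show that it does, and
we determine the exact cost of leaving it unrepaired. Table~\ref{tab:rates}
lists the results.

\begin{table}[t]
\centering
\caption{Samples needed for Frank--Wolfe gap $\eps$, with problem constants
suppressed. A chain is $\theta$-mixing if $\dmix(j)\le\theta^j$ for all $j$,
and $\tau_\theta=1/(1-\theta)$. The $\Theta$ entries refer to the best
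admissible schedule and assume $\eps\le\theta^{k+1}$, with $k=0$ for
\eqref{eq:method}.}
\label{tab:rates}
\vspace{0.4em}
\resizebox{\linewidth}{!}{%
\begin{tabular}{@{}llll@{}}
\toprule
Data & Method & Complexity & Reference\\
\midrule
i.i.d. & \eqref{eq:method} & $\Ot(\eps^{-3})$ & \cite{zhang,yuan}\\
Markov & \textsf{MC-ALFCG}, tuned &
  $\Ot(\tmix^{5/2}\eps^{-3}+\tmix^5\eps^{-2})$ & \cite{peng}\\
Markov & \textsf{MC-ALFCG}, oblivious &
  $\Ot(\tmix^{6}\eps^{-3}+\tmix^3\eps^{-2})$ & \cite{peng}\\
\midrule
$\theta$-mixing & \eqref{eq:method}, usual schedules & need not converge &
  Theorem~\ref{thm:planar}\\
$\theta$-mixing & \textsf{ALFCG-MVR2} & no dimension-free bound &
  Theorem~\ref{thm:adaptive}\\
$\theta$-mixing & \eqref{eq:method}, best schedule &
  $\Theta(\tau_\theta\,\theta\,\eps^{-4})$ & Corollary~\ref{cor:exact}\\
$\theta$-mixing & vertex delayed by $k$ &
  $\Theta(\tau_\theta\,\theta^{k+1}\eps^{-4})$ & Corollary~\ref{cor:exact}\\
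Markov & delayed, tuned & $O(\tmix\eps^{-3})$ & Corollary~\ref{cor:repair}\\
Markov & delayed, oblivious & $\Ot(\tmix^{3/2}\eps^{-3}+\tmix^3)$ &
  Corollary~\ref{cor:repair}\\
\bottomrule
\end{tabular}}
\end{table}

The mechanism is visible for quadratic losses with $\eta_{t-1}=\alpha_t$. The
estimator then satisfies
\begin{equation*}
  g_t=(1-\alpha_t)g_{t-1}+\alpha_t\nabla f(v_{t-1};z_t),
\end{equation*}
so it averages gradients taken at the vertices. Unlike $x_t$ and $g_t$, the
vertex is not slow. Near a discontinuity of the oracle, one sample can decide
it, however small the weight of that sample. Then $v_{t-1}$ carries
information about $z_{t-1}$, and hence about $z_t$. The resulting bias is of
order $\theta\eta_t/\alpha_t$. The schedules that achieve $\eps^{-3}$ keep
this ratio constant, so the bias never decays.

We turn this observation into three negative results. The first is a fixed
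planar instance on which the iterates approach the wrong edge of a square from
every starting point (Theorem~\ref{thm:planar}). The second is an instance
that defeats all admissible schedules at once (Theorem~\ref{thm:lower}). A
short memory leaves too much variance, a long memory accumulates too much
bias, and steps small enough to avoid both cannot reach a stationary point in
time. The third shows that the adaptive short step does not escape
(Theorem~\ref{thm:adaptive}).

A matching upper bound (Theorem~\ref{thm:upper}) shows that nothing else goes
wrong. If the vertex is delayed by $k$ steps, the only term of order
$\eps^{-4}$ is proportional to the mixing coefficient at lag $k+1$. A short
queue of vertices therefore replaces the bursts and the clipping of
\cite{peng}, and it improves both complexity bounds proved there.

Section~\ref{sec:related} discusses earlier work.
Sections~\ref{sec:setup} and~\ref{sec:algorithm} fix the model and the method.
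Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion}
concludes. All proofs are in the Appendix.

\section{Related Work}\label{sec:related}

\paragraph{Recursive momentum with a linear oracle.}
The estimator in \eqref{eq:method} is STORM \cite{storm}. One-sample
conditional gradient methods built on it appear in \cite{zhang,xie}, and the
adaptive composite version is due to Yuan \cite{yuan}. These analyses assume
independent samples. Sign-based and orthogonalized updates with weight decay
are conditional gradient steps over norm balls \cite{pethick}. Sign methods
can fail even for independent data \cite{karimireddy}. The failure studied
here disappears when the data are independent.

\paragraph{Optimization with Markovian data.}
Rates of order $\eps^{-4}$ without variance reduction are proved in
\cite{dorfman,alacaoglu,beznosikov}. Even \cite{even} reduces variance on
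finite state spaces by storing one gradient per state. Sun and Wei \cite{sun}
obtain order $\eps^{-3}$ for unconstrained problems with a batched SPIDER
estimator. The closest work is \cite{peng}, whose assumptions we adopt and
whose bounds are the best published ones that we know for \eqref{eq:problem}
in this model. Neither \cite{sun} nor \cite{peng} determines the behavior of
\eqref{eq:method}.

\paragraph{Stability, delay, and bias.}
Stable online algorithms generalize from mixing data \cite{agarwal}, and a
delay can substitute for stability in such arguments \cite{abeles}. Discarding
samples is another standard remedy \cite{nagaraj}. Our upper bounds apply
these ideas to the vertex sequence. Markovian noise is known to bias
constant-step linear stochastic approximation by an amount proportional to the
step \cite{huo}. The bias found here persists as the steps tend to zero. For
set-valued recursions, the limiting inclusion of \cite{yaji} allows selections
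that depend on the noise state. Theorem~\ref{thm:planar} can be read as an
example in which such a selection occurs and is harmful.

\paragraph{Lower bounds.}
Without smoothness of the individual losses, $\eps^{-4}$ is optimal for the
gradient norm \cite{arjevani} and, among zero-respecting methods, for the
Frank--Wolfe gap \cite{buzaglo}. Those bounds do not apply here, since our
instances can be solved with $O(\eps^{-3})$ samples. We use a variant of the
chain function of \cite{carmon}. Orthogonal noise directions are a familiar
device in lower bounds for specific algorithms; see \cite{drori}.

\section{Assumptions and Preliminaries}\label{sec:setup}

\paragraph{Notation.}
Norms are Euclidean, $e_i$ is a coordinate vector, and $x(i)$ is the $i$-th
entry of $x$. We put $\F_t=\sigma(z_0,\dots,z_t)$ and
$\E_t=\E[\,\cdot\mid\F_t]$. Unless stated otherwise, $c$ and $C$ denote
positive absolute constants that may change from line to line.

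\begin{assumption}[Problem structure]\label{asm:problem}
The set $\X$ is convex and compact, with diameter at most $D$. The function
$h$ is convex and $G$-Lipschitz on $\X$. We write
$\Delta=F(x_0)-\min_\X F$.
\end{assumption}

\begin{assumption}[Losses]\label{asm:loss}
Each $\nabla f(\cdot\,;z)$ is $L$-Lipschitz on $\X$, and
$\norm{\nabla f}\le G$ there. The noise
$\xi(x;z)=\nabla f(x;z)-\nabla f(x)$ has mean zero under $\pi$ and satisfies
$\norm{\xi(x;z)}\le\Gs$.
\end{assumption}

\begin{assumption}[Chain]\label{asm:chain}
The chain has a fixed kernel $P$ and an arbitrary initial law. With
$\dmix(j)=\sup_z d_{\mathrm{TV}}(P^j(z,\cdot),\pi)$, the mixing time
$\tmix=\min\{j\ge1:\dmix(j)\le1/4\}$ is finite.
\end{assumption}

An instance is \emph{normalized} if $L,D,G,\Gs\le20$. Then $\Delta\le2GD$ is
bounded as well. The coefficient $\dmix$ is non-increasing and
$\dmix(j\tmix)\le2^{-j}$ \cite{levin}, so
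\begin{equation*}
  \tau\coloneqq1+\sum_{j\ge1}\dmix(j)\le3\tmix .
\end{equation*}
For $\theta\in(0,1)$, a chain is \emph{$\theta$-mixing} if
$\dmix(j)\le\theta^j$ for all $j\ge1$. Such a chain has
$\tau\le\tau_\theta\coloneqq1/(1-\theta)$, and it has $\tmix=1$ when
$\theta\le1/4$. An example is the lazy-refresh kernel
$P(z,\cdot)=\theta\delta_z+(1-\theta)\pi$ used in the experiments of
\cite{peng}.

\paragraph{Oracle and stationarity measure.}
We define
\begin{equation*}
  \LMO(g)=\argmin_{v\in\X}\big\{\inner{g}{v}+h(v)\big\},\qquad
  \gap(x)=\max_{v\in\X}\big\{\inner{\nabla f(x)}{x-v}+h(x)-h(v)\big\}.
\end{equation*}
Ties in the oracle are resolved by any fixed measurable rule. All our negative
results have $h=0$.

\section{The Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:main} adds one parameter to \eqref{eq:method}, a delay $k$.
It consumes one state per iteration and stores the last $k$ oracle answers.
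For $k=0$ it is \eqref{eq:method}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{One-sample momentum conditional gradient with delay $k$}
\label{alg:main}
\KwIn{$x_0\in\X$, delay $k\ge0$, horizon $T\ge k$, weights
$\alpha_t\in(0,1]$ with $\alpha_0=1$, steps $\eta_t\in[0,1]$}
$x_{-1}=x_0$,\quad $g_{-1}=0$\;
\For{$t=0,\dots,T$}{
  $g_t=(1-\alpha_t)\big(g_{t-1}-\nabla f(x_{t-1};z_t)\big)+\nabla f(x_t;z_t)$\;
  \lIf{$t<k$}{$x_{t+1}=x_t$}
  \lElse{$v_t\in\LMO(g_{t-k})$,\quad $x_{t+1}=x_t+\eta_t(v_t-x_t)$}
}
\KwOut{$x_{\hat t}$, with $\hat t$ uniform on $\{k,\dots,T\}$}
\end{algorithm}

\subsection{The Averaging Weights}

For $0\le j\le t$, put
\begin{equation*}
  W_{j,t}=\prod_{j<i\le t}(1-\alpha_i),\qquad \omega_{j,t}=\alpha_jW_{j,t}.
\end{equation*}
Then $\sum_{i\le j}\omega_{i,t}=W_{j,t}$, and in particular the $\omega_{j,t}$
sum to one. Suppose that $f(x;z)=\bar f(x)+r(x;z)$ with $\bar f$ independent
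of $z$. Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
  g_t=\nabla\bar f(x_t)+\sum_{j=0}^tW_{j,t}
  \big[\nabla r(x_j;z_j)-(1-\alpha_j)\nabla r(x_{j-1};z_j)\big].
\end{equation}

\subsection{Schedules}

\begin{definition}[Admissible schedule]\label{def:admissible}
A schedule $(\alpha_t,\eta_t)$ is \emph{admissible} if $\eta_t$ is
non-increasing and at least one of the following holds:
\begin{itemize}
\item[(a)] $\alpha_{t+1}^{-1}<\alpha_t^{-1}+1$ for every $t$;
\item[(b)] $k=0$ and $\eta_1\le9/10$.
\end{itemize}
\end{definition}

Case (b) places no further restriction on the weights. Condition (a) is
equivalent to $(1-\alpha_{t+1})\alpha_t<\alpha_{t+1}$. By induction it makes
the newest sample the heaviest:
\begin{equation}\label{eq:newest}
  \omega_{j,t}<\omega_{t,t}=\alpha_t\qquad(j<t).
\end{equation}

We also treat \textsf{ALFCG-MVR2}, as specified in \cite{peng}. It has $k=0$
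and parameters $\rho,\beta>0$. For $h=0$ and
$\delta_i=L_i\norm{x_{i+1}-x_i}$, it sets $\alpha_0=1$ and
\begin{equation}\label{eq:adaptive}
\begin{gathered}
  \alpha_t=\min_{1\le j\le t}
  \Big(\frac{1+\max_{i<j}(\beta+\delta_i^2)}{1+\sum_{i<j}(\beta+\delta_i^2)}\Big)^{2/3},
  \qquad
  L_t=\rho\Big(1+\sum_{i<t}\delta_i^2\Big)^{1/2}\alpha_t^{-1/4},\\
  \eta_t=\min\Big\{1,\ \frac{\inner{g_t}{x_t-v_t}}{L_t\norm{v_t-x_t}^2}\Big\},
\end{gathered}
\end{equation}
with $\eta_t=0$ if $v_t=x_t$. On every path these weights satisfy
\cite[Lemmas~C.1 and~C.2]{peng}
\begin{equation}\label{eq:alphafacts}
  \alpha_t\ge(t+1)^{-2/3},\qquad
  0\le\alpha_{t+1}^{-1}-\alpha_t^{-1}\le\tfrac23 .
\end{equation}

\section{Nonconvergence and Sample Complexity}\label{sec:results}

We give the three negative results first, and then the upper bounds.
Assumptions~\ref{asm:problem}--\ref{asm:chain} hold throughout.

\subsection{A Planar Counterexample}\label{sec:planar}

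\begin{theorem}[Nonconvergence, proof in Appendix~\ref{app:planar}]
\label{thm:planar}
Fix $\theta\in(0,1)$ and $r>0$. Let $(z_t)$ be the lazy-refresh chain on
$\{-1,1\}$ with uniform $\pi$ and parameter $\theta$. There are
$a,b,\kappa>0$ such that both losses
\begin{equation}\label{eq:planar}
  f(p,q;z)=\frac a2p^2+\frac b2q^2+zp\,(1+\kappa q),
  \qquad(p,q)\in\X=[-1,1]^2,
\end{equation}
are strongly convex and the following holds. Run \eqref{eq:method} with an
oracle that returns corners of $\X$, and with a deterministic schedule such
that
\begin{equation*}
  \alpha_t\text{ is non-increasing},\quad \sum_t\alpha_t=\infty,\quad
  \sum_t\alpha_t^2<\infty,\quad \eta_{t-1}/\alpha_t\to r .
\end{equation*}
Then, from every initial point and initial law, almost surely
\begin{equation*}
  q_t\to1\qquad\text{and}\qquad\liminf_{t\to\infty}\gap(x_t)\ge2b .
\end{equation*}
\end{theorem}

The minimizer is the origin, and with independent samples the same iteration
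converges to it. The theorem covers schedules proportional to $t^{-2/3}$ and
to $t^{-1}$, the usual orders for nonconvex and convex problems.

In the proof, the curvature in $p$ holds the first entry of $g_t$ near zero.
Its sign can change only to agree with the current sample, so it is positively
correlated with the chain. The cross term $\kappa zpq$ converts this
correlation into a constant error in the second entry.

\begin{remark}
On the square, \eqref{eq:method} reads
$x_{t+1}=(1-\eta_t)x_t-\eta_t\sign(g_t)$. Theorem~\ref{thm:planar} is thus
also a counterexample for sign descent with STORM momentum and weight decay.
The estimates stay bounded, so clipping them at a large enough radius changes
nothing.
\end{remark}

\subsection{A Lower Bound for Every Admissible Schedule}\label{sec:lower}

Taking $\eta_t$ much smaller than $\alpha_t$ reduces the bias. The next
theorem shows that this, or any other admissible choice, costs a full power of
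$1/\eps$.

\begin{theorem}[Lower bound, proof in Appendix~\ref{app:lower}]
\label{thm:lower}
There are absolute constants $c,\eps_0>0$ with the following property. Let
$\theta\in(0,1)$, $k\ge0$, and $0<\eps\le\min\{\eps_0,\theta^{k+1}\}$. There
are a normalized instance, a stationary $\theta$-mixing chain on a finite set,
and an event of probability at least $0.9$ determined by the chain, on which
every admissible schedule gives
\begin{equation*}
  \gap(x_t)\ge2\eps\qquad\text{for all }\
  t\le c\,\frac{\theta^{k+1}}{1-\theta}\,\eps^{-4}.
\end{equation*}
\end{theorem}

Because the event does not depend on the schedule, the schedule may be
adaptive or even chosen after the whole trajectory is known.

The exponent arises as follows. The instance has a coordinate that cannot
leave zero until both the sampling error and the bias are $O(\eps)$. The first
requirement forces a memory of at least $H\asymp\tau_\theta\eps^{-2}$ samples.
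The bias accumulated over this memory is at least of order
$\theta^{k+1}H\eta_t$, so the second forces
$\eta_t\lesssim\eps^3/(\tau_\theta\theta^{k+1})$. From then on the iterate
must travel a distance of order $1/\eps$.

\subsection{Failure of the Adaptive Short Step}\label{sec:adaptive}

The steps \eqref{eq:adaptive} need not be monotone. They shrink with the
estimated gap, which might be expected to turn the bias off near a false
stationary point. Noise in directions along which the objective is flat
prevents this.

\begin{theorem}[No dimension-free rate, proof in Appendix~\ref{app:adaptive}]
\label{thm:adaptive}
For all $\rho,\beta>0$ and $\theta\in(0,1)$ there is
$c_*=c_*(\rho,\beta,\theta)>0$ with the following property. For every $T$
there are a normalized instance with quadratic losses, whose objective is
affine on $\X$, and a stationary $\theta$-mixing chain on a finite set, for
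which \textup{\textsf{ALFCG-MVR2}} satisfies
\begin{equation*}
  \Prob\Big[\min_{t\le T}\gap(x_t)\ge c_*\Big]\ge0.9 .
\end{equation*}
\end{theorem}

This is the method used as the ablation in \cite{peng}. Its good performance
there does not extend to the problem class of that paper.

\subsection{The Matching Upper Bound}\label{sec:upper}

\begin{theorem}[Upper bound, proof in Appendix~\ref{app:upper}]
\label{thm:upper}
Let $\alpha,\eta\in(0,1]$. Run Algorithm~\ref{alg:main} with the admissible
schedule $\eta_t=\eta$, $\alpha_t=\max\{\alpha,2/(t+2)\}$, and put
$T'=T-k+1$. Then
\begin{equation}\label{eq:upper}
  \E\,\gap(x_{\hat t})\le\frac{\Delta}{\eta T'}
  +CD\Gs\sqrt{\tau\Big(\alpha+\frac1{T'}\Big)}
  +CLD^2\eta\Big(k+1+\sqrt{\frac\tau\alpha}+\frac{\dmix(k+1)}{\alpha}\Big).
\end{equation}
On normalized instances and for $0<\eps\le1/2$, suitable $\alpha$ and $\eta$
give $\E\,\gap(x_{\hat t})\le\eps$ with
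\begin{equation}\label{eq:complexity}
  T=O\big((k+1)\eps^{-2}+\tau\eps^{-3}+\tau\,\dmix(k+1)\,\eps^{-4}\big).
\end{equation}
Upper bounds on $\tau$ and $\dmix(k+1)$ may be used in their place.
\end{theorem}

Let $T^\star(\eps,\theta,k)$ be the least horizon for which some admissible
schedule and some rule for selecting an iterate achieve expected gap at most
$\eps$ on all normalized instances with a $\theta$-mixing chain.

\begin{corollary}[Exact complexity]\label{cor:exact}
If $\eps\le\min\{\eps_0,\theta^{k+1}\}$, then
\begin{equation*}
  T^\star(\eps,\theta,k)=\Theta\Big(\frac{\theta^{k+1}}{1-\theta}\,\eps^{-4}\Big)
\end{equation*}
with absolute constants. For the least $k$ with $\theta^{k+1}\le\eps$, one has
$T^\star=O(\tau_\theta\eps^{-3})$.
\end{corollary}

Each extra step of delay thus multiplies the complexity by $\theta$, until it
reaches order $\tau_\theta\eps^{-3}$. A bound of that order is possible only
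if $\theta^{k+1}=O(\eps)$. No fixed multiple of the mixing time is a
sufficient delay.

\begin{corollary}[Tuned and oblivious repairs]\label{cor:repair}
On normalized instances, the delay $k=\tmix\lceil\log_2(1/\eps)\rceil$ gives
sample complexity $O(\tmix\eps^{-3})$. The choice $\alpha=\eta=T^{-2/3}$ and
$k=\lfloor T^{1/3}\rfloor$ uses no problem parameter and gives
$O\big(\tmix^{3/2}\eps^{-3}+\tmix^3\log^3(1/\eps)\big)$.
\end{corollary}

\begin{remark}
The first bound has no logarithm, and both sample counts are deterministic.
Keeping only one state in every $\tmix\lceil\log_2(1/\eps)\rceil$ is another
repair. By \eqref{eq:complexity}, applied to the thinned chain with $k=0$, it
uses $O(\tmix\eps^{-3}\log(1/\eps))$ samples.
\end{remark}

\subsection{A Lipschitz Oracle Needs No Delay}\label{sec:lipschitz}

The loss of variance reduction requires a sensitive oracle as well as
dependent data.

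\begin{proposition}[Strongly convex $h$, proof in Appendix~\ref{app:upper}]
\label{prop:lipschitz}
Consider a normalized instance in which $h$ is $\mu$-strongly convex. Let
$T\ge2$, $k=0$, $\eta_t=T^{-2/3}$, and $\alpha_t=T^{-2/3}$ for $t\ge1$. Then
\begin{equation*}
  \E\,\gap(x_{\hat t})\le C\sqrt{\tmix}\,T^{-1/3}
  +C(1+\mu^{-1})\,\tmix^2(\log T)^2\,T^{-2/3}.
\end{equation*}
\end{proposition}

\subsection{Scope and Limitations}

The lower bounds concern Algorithm~\ref{alg:main} and are not
information-theoretic. They do not contradict the theorems of \cite{peng},
which use a different estimator. Some restriction on the schedule is needed in
Theorem~\ref{thm:lower}, because zero weights and intermittent steps can
imitate thinning.

The instance of Theorem~\ref{thm:planar} is fixed and its chain is reversible.
Those of Theorems~\ref{thm:lower} and~\ref{thm:adaptive} have nonreversible
chains and a dimension that grows with the horizon. To cover the arbitrary
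weights of Definition~\ref{def:admissible}(b), one coefficient of the instance
is exponentially small in the horizon. Under condition (a) it can be taken
equal to one. We have not optimized numerical constants.

\section{Conclusions}\label{sec:conclusion}

One-sample recursive momentum is not robust to dependence when it drives a
linear minimization oracle. The vertex can record the newest sample, and the
next gradient difference turns that record into bias. With the usual schedules
the method can fail to converge, and with the best admissible schedule its
exponent is four. Delaying the vertex removes the loss at exactly the rate at
which the chain forgets.

\paragraph{Outlook.}
We do not know whether \textsf{ALFCG-MVR2} fails on a single instance of fixed
dimension. It also remains to find the exact complexity of \eqref{eq:method}
for oracles between the two extremes treated here, such as H\"older continuous
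ones or the oracle of a Euclidean ball.

\appendix

\section{Proof for Section~\ref{sec:planar}: The Planar Counterexample}
\label{app:planar}

For a bounded sequence $(Y_j)$ write
$\A_t[Y_j]=\sum_{j\le t}\omega_{j,t}Y_j$, so that
$\A_t=(1-\alpha_t)\A_{t-1}+\alpha_tY_t$. Terms with index $-1$ may be assigned
arbitrary values.

\begin{lemma}[Averages]\label{lem:avg}
Under the hypotheses of Theorem~\ref{thm:planar}, every uniformly bounded
adapted real sequence $(Y_j)$ almost surely satisfies:
\begin{itemize}
\item[(a)] $\limsup_t\A_t[Y_j]\le\limsup_tY_t$;
\item[(b)] $\A_t[Y_{j-1}z_j]-\theta\,\A_t[Y_jz_j]\to0$;
\item[(c)] if $Y_j-Y_{j-1}\to0$, then $\A_t[Y_{j-1}z_j]\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
For fixed $j$, the total weight $W_{j,t}$ of the indices up to $j$ tends to
zero. This gives (a).

Next, $\A_t[Z_j]\to0$ whenever $\sum_j\alpha_jZ_j$ converges. Indeed, the
tails $R_t=\sum_{j>t}\alpha_jZ_j$ tend to zero and
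\begin{equation*}
  \A_t+R_t=(1-\alpha_t)(\A_{t-1}+R_{t-1})+\alpha_tR_{t-1},
\end{equation*}
so $\A_t+R_t\to0$ by (a). We use this twice. The sequence
$Z_j=Y_{j-1}(z_j-\theta z_{j-1})$ is a bounded martingale difference, and its
series converges almost surely because $\sum\alpha_j^2<\infty$. For
$Z_j=Y_{j-1}z_{j-1}-Y_jz_j$, the series converges by Dirichlet's test. This
proves (b). Under the hypothesis of (c), part (b) gives
$(1-\theta)\A_t[Y_{j-1}z_j]\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
Set
\begin{equation*}
  R=2+2r,\qquad a=\frac1{4R},\qquad
  \kappa=\min\Big\{\frac{ar}{2R^2},\ \frac{\theta a^2r^2}{12}\Big\},\qquad
  b=\frac{\theta\kappa ar^2}{6}.
\end{equation*}
Since $ab\ge2\kappa^2$, both losses are strongly convex. Superscripts $p$ and
$q$ denote the two entries of a vector. Put $S_t=-v^p_t\in\{-1,1\}$, so that
$S_tg^p_t=|g^p_t|$. Put also $r_t=\eta_{t-1}/\alpha_t$, $y_0=x_0$, and
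$y_t=(1-r_t)x_{t-1}+r_tv_{t-1}$. Then
$x_t-(1-\alpha_t)x_{t-1}=\alpha_ty_t$. Because the gradients are affine,
\begin{equation}\label{eq:planarg}
\begin{aligned}
  g^p_t&=\A_t[Y_j]=ap_t+\A_t[z_j(1+\kappa y^q_j)],
  &&Y_j\coloneqq ay_j^p+z_j(1+\kappa y_j^q),\\
  g^q_t&=bq_t+\kappa\,\A_t[z_jy^p_j].
\end{aligned}
\end{equation}
For large $t$, both entries of $y_t$ are at most $R$ in absolute value, and so
$|Y_t-z_t|\le(a+\kappa)R\le1/2$. All limits below hold almost surely.

\emph{Step 1 (the first coordinate is small).}
Lemma~\ref{lem:avg}(c) gives $\A_t[z_j]\to0$. Hence
$\limsup|g_t^p-ap_t|\le\kappa R$. For every $\delta>0$ and all large $t$, the
inequality $|p_t|>\kappa R/a+\delta$ therefore implies $v^p_t=-\sign(p_t)$.
Since $\eta_t\to0$ and $\sum\eta_t=\infty$, we get
$\limsup|p_t|\le\kappa R/a$.

\emph{Step 2 (the vertex is correlated with the next sample).}
We have
$|g^p_t|=S_tg^p_t\le(1-\alpha_t)|g^p_{t-1}|+\alpha_tS_tY_t$. By induction,
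\begin{equation}\label{eq:positive}
  \A_t[S_jY_j]\ge|g_t^p|\ge0 .
\end{equation}
For large $t$, the increment $Y_t$ has the sign of $z_t$. Thus $S_{t-1}=z_t$
implies $S_t=z_t$, and in every case
$|S_t-S_{t-1}|=(S_t-S_{t-1})z_t$. It follows that
\begin{equation*}
  S_tY_t\le S_{t-1}Y_t+\tfrac32(S_t-S_{t-1})z_t .
\end{equation*}
By Step 1 and $|1-r|+1\le R$,
\begin{align*}
  S_{t-1}Y_t
  &=S_{t-1}z_t-ar_t+a(1-r_t)S_{t-1}p_{t-1}+\kappa y^q_tS_{t-1}z_t\\
  &\le S_{t-1}z_t-ar+\kappa R^2+o(1)
  \;\le\;S_{t-1}z_t-\tfrac12ar+o(1).
\end{align*}
Let $M_t=\A_t[S_{j-1}z_j]$. Lemma~\ref{lem:avg}(b) gives
$\A_t[S_jz_j]=M_t/\theta+o(1)$. Averaging the last two displays and using
\eqref{eq:positive}, we obtain
\begin{equation*}
  0\le M_t-\tfrac12ar+\tfrac32(\theta^{-1}-1)M_t+o(1).
\end{equation*}
Therefore $\liminf M_t\ge\theta ar/(3-\theta)\ge\theta ar/3$.

\emph{Step 3 (the second entry has the wrong sign).}
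Lemma~\ref{lem:avg}(c) gives $\A_t[p_{j-1}z_j]\to0$. By \eqref{eq:planarg},
\begin{equation*}
  g^q_t=bq_t-\kappa rM_t+o(1),\qquad\text{so}\qquad
  \limsup g^q_t\le b-2b<0 .
\end{equation*}
Eventually $v^q_t=1$, and hence $q_t\to1$. The test point $(p_t,-1)$ gives
$\gap(x_t)\ge bq_t(q_t+1)\to2b$.
\end{proof}

For independent samples, the two noise averages in \eqref{eq:planarg} are
averages of bounded martingale differences and tend to zero. The argument of
Step~1, applied to both coordinates, then gives $x_t\to0$.

\section{Proof for Section~\ref{sec:lower}: The Lower Bound}\label{app:lower}

\subsection{A Construction Shared with Theorem~\ref{thm:adaptive}}
\label{app:construction}

\paragraph{The chain.}
A state is a list of labels
$z=(I^0,\dots,I^{k+1},K)\in\{1,\dots,M\}^{k+3}$. With probability $\theta$ the
chain \emph{shifts} to $(I',I^0,\dots,I^k,K)$, where $I'$ is a new uniform
label. Otherwise it \emph{refreshes}, drawing all labels independently and
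uniformly. Both moves preserve the uniform law, so the chain is
$\theta$-mixing. We start it in stationarity and count time $0$ as a refresh.

Write $I=I^0$ and $J=I^{k+1}$. Let $\chi_t=1$ if $t\ge k+1$ and the moves at
times $t-k,\dots,t$ are all shifts, and let $\chi_t=0$ otherwise. The law of
$(\chi_t)$ and of the refresh times does not depend on $M$. Given a horizon
$T$, let $\mathcal E$ be the event that all labels drawn up to time $T$ are
distinct and different from $1$. We take $M$ large enough that
$\Prob[\mathcal E]\ge0.99$. On $\mathcal E$, for $t\le T$,
\begin{equation}\label{eq:labels}
  J_t=I_{t-k-1}\ \text{ if }\chi_t=1,\qquad
  J_t\notin\{1,I_0,\dots,I_T\}\ \text{ if }\chi_t=0 .
\end{equation}
In the second case, $J_t$ was drawn at a refresh in a position other than the
first.

\paragraph{The instance.}
Let $x=(u,w,p)\in\R^m\times\R^M\times\R^M$ and
\begin{equation*}
  \X=\big\{(u,w):u\ge0,\ \norm u+\norm w\le1\big\}
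  \times\big\{p:p\ge0,\ \textstyle\sum_ip(i)=1\big\},
  \qquad x_0=(0,0,e_1).
\end{equation*}
The diameter is less than $3$. Fix $a\in\{0,1\}$, $\gamma\in(0,1]$, and a
smooth function $f_0$ with $\nabla f_0(0)=-\lambda e_1$, where $\lambda>0$.
Define
\begin{equation}\label{eq:instance}
  f(x;z)=f_0(u)+\frac a2\norm p^2+r(x;z),\qquad
  r(x;z)=w(K)-\gamma\,p(I)+u(1)\,p(J).
\end{equation}
On $\X$, the function $r(\cdot\,;z)$ is $1$-smooth and
$\norm{\nabla r}\le2$, so we may take $\Gs=4$. Its stationary mean is
$M^{-1}\sum_i\big(w(i)+(u(1)-\gamma)p(i)\big)$, whose gradient has norm at
most $2/\sqrt M$. Test points of the form $(u',0,p)$ therefore give
\begin{equation}\label{eq:gaplower}
  \gap(x)\ge\inner{\nabla f_0(u)}{u-u'}-6/\sqrt M
  \qquad(u'\ge0,\ \norm{u'}\le1).
\end{equation}

By \eqref{eq:unroll}, the $w$-block of the estimate is always
$g^w_t=\sum_{j\le t}\omega_{j,t}e_{K_j}$. Put
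\begin{equation*}
  N_t=\norm{g^w_t}>0,\qquad B_t=\sum_{j=1}^tW_{j,t}\,\chi_j\,\eta_{j-1}.
\end{equation*}
Let $(g^u_t)_-\ge0$ be the entrywise negative part of the $u$-block. For
feasible $(u,w)$,
\begin{equation*}
  \inner{g^u_t}{u}+\inner{g^w_t}{w}
  \ge-\norm{(g^u_t)_-}\norm u-N_t\norm w
  \ge-\max\{\norm{(g^u_t)_-},N_t\},
\end{equation*}
and the last value is attained. The equality cases give two facts.
\begin{itemize}
\item[(O1)] The $u$-block of every point of $\LMO(g_t)$ is a nonnegative
multiple of $(g^u_t)_-$.
\item[(O2)] If $\norm{(g^u_t)_-}<N_t$, its $(u,w)$-block is $(0,-g^w_t/N_t)$.
\end{itemize}

\begin{lemma}[The $u$-block stays at zero]\label{lem:gate}
Work on $\mathcal E$ and let $t_*\le T$. Suppose that either
\begin{itemize}
\item[(i)] inequality \eqref{eq:newest} holds; or
\item[(ii)] $k=0$, $a=1$, $\eta_j\le9/10$ for $j\ge1$, and
$\gamma\le10^{-T}\eta_j$ for $j<t_*$.
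\end{itemize}
If $N_t+B_t>\lambda$ for all $t\le t_*$, then for all $t\le t_*$,
\begin{equation}\label{eq:answer}
  u_t=0\qquad\text{and}\qquad
  \LMO(g_t)=\big\{(0,\,-g^w_t/N_t,\,e_{I_t})\big\}.
\end{equation}
The same is true if $K$ is replaced by $I$ in \eqref{eq:instance} and in
$g^w_t$.
\end{lemma}

\begin{proof}
Assume \eqref{eq:answer} at all times before $t$. For $j\le t$ we then have
$u_j=0$, and $p_j$ is supported on $\{1\}\cup\{I_i:i\le j-k-1\}$. If
$\chi_j=1$, the step from $p_{j-1}$ to $p_j$ is the first one toward
$e_{J_j}$. If $\chi_j=0$, no step is taken toward it, by \eqref{eq:labels}.
Hence
\begin{equation*}
  p_j(J_j)-(1-\alpha_j)\,p_{j-1}(J_j)=\chi_j\eta_{j-1},
\end{equation*}
where the right side is zero for $j=0$. Formula \eqref{eq:unroll} now gives
\begin{equation*}
  g^u_t=(B_t-\lambda)e_1,\qquad
  g^p_t=ap_t-\gamma\sum_{j\le t}\omega_{j,t}e_{I_j}.
\end{equation*}
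The $(u,w)$-block of the oracle answer follows from (O2).

For the $p$-block we show that $g^p_t(I_t)=-\gamma\alpha_t<0$ is the unique
smallest entry. Entries outside $\{I_0,\dots,I_t\}$ are nonnegative. Let
$j<t$. Under (i), $g^p_t(I_j)\ge-\gamma\omega_{j,t}>-\gamma\alpha_t$. Under
(ii), $p_t(I_j)=\eta_j\prod_{j<i<t}(1-\eta_i)\ge\gamma$, so $g^p_t(I_j)\ge0$.
The proof used no property of the labels $K_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $\vartheta=\theta^{k+1}$ and set
\begin{equation*}
  \lambda=6\eps,\quad m=\Big\lfloor\frac1{36\lambda^2}\Big\rfloor,\quad
  H=\Big\lfloor\frac{\tau_\theta}{100\lambda^2}\Big\rfloor,\quad
  \eta_*=\frac{8\lambda}{\vartheta H},\quad
  T=\lfloor c\,\tau_\theta\vartheta\eps^{-4}\rfloor .
\end{equation*}
Take $a=1$, $\gamma=10^{-T}\min\{1,\eta_*\}$, and $M\ge36\eps^{-2}$ large
enough for $\mathcal E$. Since $\vartheta\ge\eps$ and
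$\ln(1/\theta)\ge1-\theta$,
\begin{equation}\label{eq:ksmall}
  k+1\le\tau_\theta\ln(1/\eps).
\end{equation}
For $\eps_0$ small enough, we thus have $k\le H$ and $\lambda\le1/4$. We also
have $m\ge c_1\eps^{-2}$ and $H\ge c_1\tau_\theta\eps^{-2}$ for an absolute
constant $c_1>0$.

\emph{Step 1 (the function $f_0$).}
Let $\psi$ be a non-decreasing, continuously differentiable, piecewise
quadratic function that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$,
with $\psi'\le2$ and $|\psi''|\le4$. Let
$\phi(y)=\int_0^y\min\{1,(3-s)_+\}\,ds$. Abbreviate
$\psi_i=\psi(u(i)/\lambda)$ and $\phi_i=\phi(u(i)/\lambda)$, and likewise for
the derivatives. With $\psi_0=1$ and $\phi_{m+1}=0$, define
\begin{equation*}
  f_0(u)=-\lambda^2\sum_{i=1}^m\psi_{i-1}\phi_i,\qquad\text{so that}\qquad
  \partial_if_0=-\lambda\big(\psi_{i-1}\phi_i'+\psi_i'\phi_{i+1}\big).
\end{equation*}
Then $\nabla f_0(0)=-\lambda e_1$. For $u\ge0$ we have $0\le\phi_i\le5/2$, so
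$-6\lambda\le\partial_if_0\le0$ and $\norm{\nabla f_0}\le1$. The Hessian
exists almost everywhere and is tridiagonal, with absolute row sums at most
$15$. The instance is therefore normalized.

Suppose that $u(m)\le2\lambda$. The first index $i$ with $u(i)\le2\lambda$ has
$\partial_if_0\le-\lambda$, so $\norm{\nabla f_0}\ge\lambda$. Moreover,
$\partial_if_0=0$ whenever $u(i)\ge3\lambda$. Thus
\begin{equation*}
  |\inner{\nabla f_0}{u}|\le3\lambda\sqrt m\,\norm{\nabla f_0}
  \le\tfrac12\norm{\nabla f_0}.
\end{equation*}
Taking $u'=-\nabla f_0/\norm{\nabla f_0}$ in \eqref{eq:gaplower} shows that
\begin{equation}\label{eq:largegap}
  u(m)\le2\lambda\quad\Longrightarrow\quad
  \gap(x)\ge\lambda/2-\eps=2\eps .
\end{equation}

\emph{Step 2 (the event).}
Consider the blocks of times $\{iH+1,\dots,(i+1)H\}$ for $0\le i\le T/H$. Let
$\mathcal E'$ be the event that each block contains at most $2H/\tau_\theta$
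refreshes, and that each block with $i\ge1$ has
$\sum_j\chi_j\ge\vartheta H/2$.

The number of refreshes in a block has mean $H/\tau_\theta$ and variance at
most $H/\tau_\theta$. In a block with $i\ge1$, every $\chi_j$ has mean
$\vartheta$. We have $\E\chi_j\chi_{j+s}=\vartheta\theta^s$ for $s\le k$, and
the two variables are independent for $s>k$. The variance of $\sum_j\chi_j$ is
thus at most $2\vartheta H\tau_\theta$. By Chebyshev's inequality and
$\vartheta\ge\eps$,
\begin{equation*}
  1-\Prob[\mathcal E']\le\Big(\frac TH+1\Big)\frac{9\tau_\theta}{\vartheta H}
  \le\frac{9c}{c_1^2}+\frac{9\eps}{c_1}\le0.05
\end{equation*}
when $c$ and $\eps_0$ are small. From now on we fix a trajectory in
$\mathcal E\cap\mathcal E'$ and any admissible schedule.

\emph{Step 3 (large steps make no progress).}
Let $t_*$ be the first time at which $\eta_t<\eta_*$, or $T$ if there is none
before $T$. Let $t\le t_*$. We claim that $N_t+B_t>\lambda$.

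Suppose first that the times $j>t-2H$ carry at least half of the weight
$\sum_j\omega_{j,t}$. They meet at most three blocks, so $K_j$ takes at most
$1+6H/\tau_\theta<1/(4\lambda^2)$ values on them. By the Cauchy--Schwarz
inequality, $N_t>\lambda$.

Otherwise $t\ge2H$, and $W_{j,t}\ge W_{t-2H,t}>1/2$ for all $j>t-2H$. These
times include a whole block with $i\ge1$. Hence
$B_t\ge\frac12\cdot\frac12\vartheta H\cdot\eta_*=2\lambda$.

Cases (a) and (b) of Definition~\ref{def:admissible} give hypotheses (i) and
(ii) of Lemma~\ref{lem:gate}, respectively. We conclude that $u_t=0$ for all
$t\le t_*$.

\emph{Step 4 (small steps make slow progress).}
For $t_*\le t<T$, each entry of $u_t$ increases by less than $\eta_*$ in one
step. Let $t_0=t_*$, and for $i\ge1$ let $t_i$ be the first time at which
$u_t(i)>\lambda$. For $i\ge2$, formula \eqref{eq:unroll} gives
$g^u_t(i)=\partial_if_0(u_t)$. This vanishes while $u_t(i-1)\le\lambda$ and
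$u_t(i)=0$. By (O1) and induction on $t$, we have $u_t(i)=0$ for all
$t\le t_{i-1}$. For $i=1$ the same statement is Step~3. If $t_m\le T$, it
follows that $t_i-t_{i-1}\ge\lambda/\eta_*$ for every $i$, and so
\begin{equation*}
  T\ge\frac{m\lambda}{\eta_*}=\frac{m\vartheta H}{8}
  \ge\frac{c_1^2}{8}\,\tau_\theta\vartheta\eps^{-4}.
\end{equation*}
This is impossible for $c<c_1^2/8$. Hence $u_t(m)\le\lambda$ for all $t\le T$,
and \eqref{eq:largegap} completes the proof. \qed

\section{Proof for Section~\ref{sec:adaptive}: The Adaptive Short Step}
\label{app:adaptive}

Use Appendix~\ref{app:construction} with $k=0$, $m=1$, $a=0$, $\gamma=1$, and
$K$ replaced by $I$:
\begin{equation*}
  f(x;z)=-\lambda u+w(I)-p(I)+u\,p(J).
\end{equation*}
The constant $\lambda\in(0,1]$ is chosen below. The instance is normalized.
Its mean is affine on $\X$, because $\sum_ip(i)=1$ there. In this appendix,
constants may depend on $\rho$ and $\beta$.

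\emph{Step 1 (a deterministic reference run).}
Run the rule \eqref{eq:adaptive} on distinct labels $I_t\ne1$, and force
$v_t=(0,-g^w_t/N_t,e_{I_t})$ at every step. The $u$-block of $v_t-x_t$ is then
zero, and $g^p_t=-g^w_t$. Consequently the numbers
\begin{equation*}
  \alpha_t,\quad\eta_t,\quad L_t,\quad N_t,\quad
  \varrho_t\coloneqq\inner{v^w_t}{w_t}
\end{equation*}
do not depend on $\lambda$, $M$, $(\chi_t)$, or the values of the labels. They
form deterministic sequences, defined for all $t$, that depend only on $\rho$
and $\beta$.

By \eqref{eq:alphafacts}, inequality \eqref{eq:newest} holds, so
$N_t^2=\sum_j\omega_{j,t}^2\le\alpha_t$. The recursion
$N_t^2=(1-\alpha_t)^2N_{t-1}^2+\alpha_t^2$ and the monotonicity of $\alpha_t$
give $N_t^2\ge\alpha_t/2$ by induction. Both $v^w_t$ and $w_t$ have
nonpositive entries, so $\varrho_t\in[0,1]$. Since $p_t(I_t)=0$,
\begin{equation}\label{eq:refbounds}
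  1\le\norm{v_t-x_t}^2\le4,\qquad
  N_t(1-\varrho_t)\le\inner{g_t}{x_t-v_t}\le N_t+\alpha_t\le2\sqrt{\alpha_t}.
\end{equation}

\emph{Step 2 (the adaptive scales).}
By \eqref{eq:adaptive} and \eqref{eq:refbounds},
$\delta_t\le2\sqrt{\alpha_t}\le2$. Therefore
\begin{equation*}
  (t+1)^{-2/3}\le\alpha_t\le\Big(\frac{5+\beta}{1+\beta t}\Big)^{2/3}
  \le C(t+1)^{-2/3}.
\end{equation*}
It follows that $\sum_{i<t}\delta_i^2\le C(t+1)^{1/3}$ and
$\rho\alpha_t^{-1/4}\le L_t\le C(t+1)^{1/3}$. Using \eqref{eq:refbounds}
again, we find $c_0>0$ such that
\begin{equation}\label{eq:etabounds}
  c_0\,\alpha_{t+1}(1-\varrho_t)\le\eta_t\le2\alpha_t^{3/4}/\rho .
\end{equation}

\emph{Step 3 (the steps cannot stay small).}
Since $w_{t+1}$ is orthogonal to $e_{I_{t+1}}$,
\begin{equation*}
  \varrho_{t+1}=\frac{(1-\alpha_{t+1})N_t}{N_{t+1}}
  \big((1-\eta_t)\varrho_t+\eta_t\big).
\end{equation*}
The fraction equals $(1-\alpha_{t+1}^2/N_{t+1}^2)^{1/2}\le1-\alpha_{t+1}/2$.
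Thus $\eta_t\ge\varrho_{t+1}-\varrho_t+\frac12\alpha_{t+1}\varrho_t$. Together
with \eqref{eq:etabounds}, this gives
\begin{equation*}
  (2+c_0^{-1})\,\eta_t\ge\alpha_{t+1}+2(\varrho_{t+1}-\varrho_t).
\end{equation*}
For every large $t$ there is $t'<t$ with $\alpha_{t'}\le1/2$ and
$\sum_{t'<j\le t}\alpha_j\in[3,4]$. On this interval $W_{j,t}\ge e^{-8}$.
Summing the last display over the interval yields
\begin{equation}\label{eq:meanbias}
  \sum_{j=1}^tW_{j,t}\,\eta_{j-1}\ge c_2\coloneqq\frac{e^{-8}}{2+c_0^{-1}} .
\end{equation}

\emph{Step 4 (conclusion).}
By \eqref{eq:alphafacts}, $\alpha_{j-1}\le\frac53\alpha_j$. Hence, by
\eqref{eq:etabounds} and \eqref{eq:newest}, each summand in
\eqref{eq:meanbias} is at most
\begin{equation*}
  CW_{j,t}\alpha_j^{3/4}\le C\omega_{j,t}^{3/4}\le C\alpha_t^{3/4}\le Ct^{-1/2}.
\end{equation*}
For $k=0$ the variables $\chi_j$, $j\ge1$, are independent Bernoulli variables
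with mean $\theta$. Form $B_t$ from the reference schedule. The multiplicative
Chernoff bound gives
$\Prob[B_t\le\theta c_2/2]\le\exp(-c\,\theta\sqrt t)$ for large $t$. Choose
$t_1=t_1(\rho,\beta,\theta)$ so that, with probability at least $0.95$, we
have $B_t>\theta c_2/2$ for all $t\ge t_1$. Set
\begin{equation*}
  \lambda=\min\{\theta c_2/2,\ \sqrt{\alpha_{t_1}}/2\}.
\end{equation*}
For $t<t_1$ we have $N_t\ge\sqrt{\alpha_{t_1}/2}>\lambda$.

Given $T$, take $M\ge144/\lambda^2$ large enough for $\mathcal E$. With
probability at least $0.9$, the event $\mathcal E$ occurs and
$N_t+B_t>\lambda$ for all $t\le T$. Lemma~\ref{lem:gate}(i) then shows that
every forced vertex is the unique oracle answer. By induction on $t$, the
actual run coincides with the reference run up to time $T$. In particular
$u_t=0$, and \eqref{eq:gaplower} with $u'=1$ gives $\gap(x_t)\ge\lambda/2$.
This proves Theorem~\ref{thm:adaptive} with $c_*=\lambda/2$. \qed

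\section{Proofs for Sections~\ref{sec:upper} and~\ref{sec:lipschitz}: The
Upper Bounds}\label{app:upper}

Let $0\le i<j$, and let $\varphi$ be an $\F_i$-measurable vector-valued
function of the state with mean zero under $\pi$. The Markov property gives
\begin{equation}\label{eq:mix}
  \norm{\E_i\varphi(z_j)}\le2\,\dmix(j-i)\sup_z\norm{\varphi(z)}.
\end{equation}
Put $s_t=g_t-\nabla f(x_t)$ and $\nu_t^2=\sum_j\omega_{j,t}^2$. Both upper
bounds follow from one lemma, which controls $s_t$ by how well a step can be
predicted $\ell$ samples in advance.

\begin{lemma}[Error of the estimator]\label{lem:error}
Let $\eta_t=\eta$, let the weights $\alpha_t\ge\alpha>0$ be deterministic, and
let $\ell\ge1$. Suppose that for each $j\ge\ell$ there are
$\F_{j-\ell}$-measurable points $y_j,y_j'\in\X$ with
\begin{equation*}
  \norm{y_j-y_j'}\le\eta D,\qquad
  \norm{x_j-y_j}+\norm{x_{j-1}-y_j'}\le\varsigma .
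\end{equation*}
Then, with $\zeta=2L\eta D$,
\begin{equation*}
  \E\norm{s_t}\le C\Gs\sqrt\tau\,(\nu_t+\sqrt\alpha)
  +C\zeta\Big(\ell+\sqrt{\frac\tau\alpha}+\frac{\dmix(\ell)}\alpha\Big)
  +\frac{2L\varsigma}\alpha .
\end{equation*}
\end{lemma}

\begin{proof}
The noise $\xi$ is $2L$-Lipschitz in $x$. The function
$\varphi_j=\xi(x_j;\cdot)-\xi(x_{j-1};\cdot)$ is therefore bounded by $\zeta$.
It is also centered and $\F_j$-measurable. By \eqref{eq:unroll},
\begin{equation}\label{eq:split}
  s_t=\sum_{j\le t}\omega_{j,t}\,\xi(x_{j-1};z_j)
  +\sum_{j\le t}W_{j,t}\,\varphi_j(z_j).
\end{equation}
We use twice the bound
$\sum_{i<j}a_ia_j\,\dmix(j-i)\le(\tau-1)\sum_ja_j^2$ for nonnegative $a_j$.

\emph{First sum.}
For $0\le i<j$, write
$\xi(x_{j-1};\cdot)=\xi(x_i;\cdot)+\sum_{i<i'<j}\varphi_{i'}$. Applying
\eqref{eq:mix} to each term, with the tower property, gives
\begin{equation*}
  \norm{\E_i\xi(x_{j-1};z_j)}\le2\Gs\,\dmix(j-i)+2\zeta\tau .
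\end{equation*}
Expanding the square, we find that the second moment of the first sum is at
most
\begin{equation*}
  4\tau\Gs^2\nu_t^2+2\Gs\zeta\tau
  \le4\tau\Gs^2\nu_t^2+\tau\Gs^2\alpha+\tau\zeta^2/\alpha .
\end{equation*}

\emph{Second sum.}
The terms with $j<\ell$ contribute at most $\ell\zeta$. For $j\ge\ell$, put
\begin{equation*}
  Y_j=\xi(y_j;z_j)-\xi(y'_j;z_j),\qquad Z_j=Y_j-\E_{j-\ell}Y_j .
\end{equation*}
By \eqref{eq:mix},
$\norm{\varphi_j(z_j)-Z_j}\le2L\varsigma+2\zeta\,\dmix(\ell)$. Since
$\sum_jW_{j,t}\le1/\alpha$, replacing $\varphi_j(z_j)$ by $Z_j$ costs at most
$1/\alpha$ times this amount. Next, $\norm{Z_j}\le2\zeta$, and
$\E_iZ_j=0$ for $i\le j-\ell$. For $j-\ell<i<j$, inequality \eqref{eq:mix}
gives $\norm{\E_iZ_j}\le4\zeta\,\dmix(j-i)$. Hence
\begin{equation*}
  \E\Big\lVert\sum_{\ell\le j\le t}W_{j,t}Z_j\Big\rVert^2
  \le16\tau\zeta^2\sum_jW_{j,t}^2\le16\tau\zeta^2/\alpha .
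\end{equation*}
Taking square roots and adding the contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $t\ge k$. Smoothness of $f$, convexity of $h$, and optimality of $v_t$ for
$g_{t-k}$ give
\begin{equation*}
  F(x_{t+1})\le F(x_t)-\eta\,\gap(x_t)
  +\eta D\norm{g_{t-k}-\nabla f(x_t)}+\tfrac12L\eta^2D^2 .
\end{equation*}
Here $\norm{g_{t-k}-\nabla f(x_t)}\le\norm{s_{t-k}}+kL\eta D$. Summing over
$k\le t\le T$ and using $x_k=x_0$, we get
\begin{equation}\label{eq:descent}
  \E\,\gap(x_{\hat t})\le\frac\Delta{\eta T'}+(k+1)L\eta D^2
  +\frac D{T'}\sum_{t<T'}\E\norm{s_t}.
\end{equation}
For $j\ge k+1$, the iterates $x_j$ and $x_{j-1}$ are
$\F_{j-k-1}$-measurable. Lemma~\ref{lem:error} therefore applies with
$\ell=k+1$ and $\varsigma=0$. The reciprocal weights increase by at most $1/2$
per step, so \eqref{eq:newest} gives $\nu_t^2\le\alpha_t$. The average of
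$\nu_t$ over $t<T'$ is thus at most $\sqrt\alpha+3/\sqrt{T'}$. This proves
\eqref{eq:upper}.

For \eqref{eq:complexity}, choose in turn
\begin{equation*}
  \alpha=\frac{c\,\eps^2}{\tau},\qquad
  \eta=\frac{c'\eps}{k+1+\tau\eps^{-1}+\tau\,\dmix(k+1)\,\eps^{-2}},\qquad
  T'=\Big\lceil\frac{C}{\eta\eps}\Big\rceil ,
\end{equation*}
with $c$ small, then $c'$ small, and then $C$ large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Within the horizon of Theorem~\ref{thm:lower}, any selected iterate has
expected gap at least $1.8\eps$. This gives the lower bound. For the upper
bound, use \eqref{eq:complexity} with $\tau\le\tau_\theta$ and
$\dmix(k+1)\le\theta^{k+1}$. When $\theta^{k+1}\ge\eps$, the last term
dominates the other two, by \eqref{eq:ksmall}. The least $k$ with
$\theta^{k+1}\le\eps$ satisfies $k\le\tau_\theta\ln(1/\eps)$, and all three
terms are then $O(\tau_\theta\eps^{-3})$.
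\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:repair}]
The first choice has $\dmix(k+1)\le\eps$, so \eqref{eq:complexity} applies.
For the second choice, \eqref{eq:upper} is at most
$C\sqrt{\tmix}\,T^{-1/3}+C\,2^{-T^{1/3}/\tmix}$. Making both terms at most
$\eps/2$ gives the stated bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lipschitz}]
Write $\alpha=\eta=T^{-2/3}$. By \eqref{eq:split},
$\norm{s_t}\le\Gs+\zeta/\alpha\le C$ on every path. For $t\ge1$,
\begin{equation*}
  g_t-g_{t-1}=\nabla f(x_t;z_t)-\nabla f(x_{t-1};z_t)
  +\alpha\big(\xi(x_{t-1};z_t)-s_{t-1}\big),
\end{equation*}
which has norm at most $C\alpha$. Strong convexity makes the oracle
single-valued and $\mu^{-1}$-Lipschitz. Hence
$\norm{v_t-v_{t-1}}\le C\alpha/\mu$.

Let $\ell=\tmix\lceil\log_2T\rceil$, so that $\dmix(\ell)\le1/T$. Let $y'_j$
and $y_j$ be the points reached from $x_{j-\ell}$ after $\ell-1$ and $\ell$
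steps of size $\eta$ toward the fixed point $v_{j-\ell}$. They are
$\F_{j-\ell}$-measurable and satisfy the hypothesis of Lemma~\ref{lem:error}
with $\varsigma=C\ell^2\eta\alpha/\mu$. Finally,
$\nu_t\le\sqrt\alpha+(1-\alpha)^t$, whose average over $t\le T$ is at most
$2T^{-1/3}$. Substituting these bounds into Lemma~\ref{lem:error} and
\eqref{eq:descent} proves the claim.
\end{proof}

\end{document}
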